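# Cup Games Behind Low Walls: The Critical Height and the Need for Resource Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cup game on $n$ cups, a filler pours up to $1-\varepsilon$ units of water per step, an emptier removes up to one unit from a single cup, and the backlog is the largest fill. Bender and Kuszmaul introduced a filler that sees only the cups rising above a wall of height 3. They showed that a randomized emptier can hold it to backlog $O(\log\log n)$ when $\varepsilon\ge 1/\operatorname{polylog} n$.

We ask how low the wall can be, and whether the resource augmentation $\varepsilon$ is needed. For $\varepsilon\le 1/8$ and every wall height $h$ with $2-(1-\varepsilon)\sqrt{2\varepsilon}\le h\le 3$, we prove that the optimal high-probability backlog is
$$\Theta\big(\min\{\log n,\ \log\log n+\log(1/\varepsilon)\}\big).$$
For every fixed $\kappa>0$ and all sufficiently small $\varepsilon$, we prove that it is $\Theta(\log n)$ when $h\le 2-(1+\kappa)\sqrt{2\varepsilon}$. In particular, when $\varepsilon=0$ the original height-3 filler forces backlog $\Omega(\log n)$ within $n$ steps, although an oblivious filler can be held to $O(\log\log n)$ for polynomially many steps.

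## 1 Introduction

The *cup game* is played on $n$ cups that start out empty. Each step has two moves. First the *filler* pours a total of at most $\rho=1-\varepsilon$ units of water into the cups. Then the *emptier* either skips its turn or selects one cup and lowers its fill from $x$ to $\max(x-1,0)$. The *backlog* is the largest fill at the end of a step, and $\varepsilon$ is called the *resource augmentation*. The game models processor scheduling and the deamortization of data structures [1, 4, 5].

The achievable backlog depends on what the filler knows. Against a filler that sees everything it is $\Theta(\log n)$, and always selecting the fullest cup is optimal [1, 5]. Against an oblivious filler, randomization brings it down to $\Theta(\log\log n)$ [2, 4]. Kuszmaul showed that this needs no augmentation in games of polynomial length [7], and that $\varepsilon=2^{-\operatorname{polylog} n}$ suffices in games of any length [8].

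**Fillers behind a wall.** Bender and Kuszmaul [3] proposed an intermediate adversary, to model systems in which overloaded buffers influence future arrivals. Call a cup *visible* if it holds more than $h$ units. An *$h$-elevated filler* is shown the exact fills of the visible cups after every move of either player, and is shown nothing else. For $h=3$ and $\varepsilon\ge1/\operatorname{polylog} n$, their Dual-Mode Algorithm has backlog $O(\log\log n)$ with high probability at each step.

Lowering the wall strengthens the filler, and at $h=0$ it sees everything. At what height does randomization stop helping? And is the assumption on $\varepsilon$ removable, as it was for oblivious fillers?

**Our results.** We first give an algorithm for walls of height 2 and slightly less.

**Theorem 1.1.** *Let $0\le\varepsilon\le1/8$ and $h\ge 2-(1-\varepsilon)\sqrt{2\varepsilon}$, and let $c$ be a constant. There is an emptying algorithm such that, for every $h$-elevated filler and every $t$, the backlog after step $t$ is $O(\min\{\log n,\log\log n+\log(1/\varepsilon)\})$ with probability at least $1-n^{-c}$.*

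The term $\log(1/\varepsilon)$ cannot be avoided, even against the filler of [3].

**Theorem 1.2.** *Let $h\le3$, and suppose $q=\min\{n,1/\varepsilon\}$ is sufficiently large. There is an $h$-elevated filler that, against every emptier, reaches backlog $\Omega(\log q)$ within $q$ steps with probability at least $1/2$.*

The height in Theorem 1.1 is also optimal as $\varepsilon\to0$, including the constant $\sqrt2$.

**Theorem 1.3.** *For every $\kappa>0$ there is an $\varepsilon_0>0$ such that the following holds for all sufficiently large $n$. If $0\le\varepsilon\le\varepsilon_0$ and $h\le2-(1+\kappa)\sqrt{2\varepsilon}$, then there is an $h$-elevated filler that, against every emptier, reaches backlog $\Omega(\log n)$ within $O(n^3)$ steps with probability at least $1/2$.*

Fix a constant $c\ge4$. Define the *optimal backlog* to be the best bound that an algorithm can guarantee at each step with probability $1-n^{-c}$. The theorems combine with the standard $\Omega(\log\log n)$ lower bound (see Lemma 7.1) as follows.

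**Corollary 1.4.** *For $\varepsilon\le1/8$ and $2-(1-\varepsilon)\sqrt{2\varepsilon}\le h\le3$, the optimal backlog is $\Theta(\min\{\log n,\log\log n+\log(1/\varepsilon)\})$. Under the hypotheses of Theorem 1.3, it is $\Theta(\log n)$.*

For example, let $\varepsilon=1/\log n$ and let $h$ be a constant. Then the optimal backlog is $\Theta(\log\log n)$ if $h\ge2$, and $\Theta(\log n)$ if $h<2$. Also, the assumption $\varepsilon\ge1/\operatorname{polylog}n$ in [3] is exactly what is needed for backlog $O(\log\log n)$ at height 3.

Two ranges are not settled here. Our bounds on the critical height differ by $o(\sqrt\varepsilon)$, and Theorem 1.2 says nothing about walls higher than 3.

**Relation to earlier work.** Our algorithm builds on [2, 3]. Random thresholds come from those papers. Rounds with random slots, the deferral of slot choices in the analysis, and random restarts come from [3]. The new ingredient is a system of overlapping windows with a nonuniform threshold distribution, which lets the emptier serve cups holding less than one unit at an asymptotically optimal cost.

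The filler of Theorem 1.2 slowly shrinks a pool of cups, as does Kuszmaul's oblivious fuzzing strategy [8]. That strategy takes exponential time and is proved to work against monotone memoryless emptiers. Ours takes polynomial time and works against all emptiers, because it can measure the pool. Jasińska, J. Kuszmaul and Lee [6] study a game in which the emptier has imperfect information. Their lower bound, like ours, retries a random guess while conservation of water protects earlier progress.

**Paper outline.** Section 2 describes the algorithm, and Section 3 gives an overview of the proofs. Sections 4 and 5 analyze the algorithm, and Section 6 proves Theorem 1.1. Sections 7 and 8 prove Theorems 1.2 and 1.3.

## 2 The Overlapping-Windows Algorithm

In Sections 2 and 4–6 we assume $1/n\le\varepsilon\le1/8$. For smaller $\varepsilon$, the greedy algorithm already proves Theorem 1.1. Write $x^+=\max(x,0)$, and set
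$$\eta=\varepsilon-\varepsilon^2,\qquad \lambda=\frac1{1-\eta},\qquad \delta=\sqrt{2\eta(1-\eta)},\qquad \sigma=\frac{\varepsilon^2}2 .$$
Since $\eta\le\varepsilon\le1/8$,
$$(1-\varepsilon)\sqrt{2\varepsilon}\le\delta\le\tfrac12\qquad\text{and}\qquad\lambda\rho\le1-\varepsilon^2. \tag{2.1}$$
It therefore suffices to handle $h=2-\delta$. Let $B=\lceil C\varepsilon^{-2}\ln n\rceil$, for a constant $C$ chosen in Section 6.

We describe one *epoch*, which may start from any configuration with no visible cup. Its steps are numbered $1,2,\dots$.

### 2.1 Jobs and windows

Let $w_j(t)$ be the initial fill of cup $j$ plus all the water poured into it through step $t$. The $i$-th selection of cup $j$ is said to *serve job* $J=(j,i)$. We write $J^-$ and $J^+$ for $(j,i-1)$ and $(j,i+1)$.

If the cup holds $x$ when $J$ is served, the *waste* of $J$ is $v_J=(1-x)^+$. Until $J$ is served we put $v_J=0$. The *window* of $J$ is $[s_J,s_J+1]$, where
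$$s_{(j,1)}=1-\delta,\qquad s_{J^+}=s_J+1-v_J .$$
By induction, if $J$ is the first unserved job of cup $j$, then
$$\text{fill of cup } j=w_j-s_J+1-\delta. \tag{2.2}$$

Each job has an independent secret *offset* $U_J\in[0,1]$ with density
$$\varphi(u)=\lambda-\lambda^2(u-1+\delta)^+\qquad(0\le u\le1),$$
and $\varphi=0$ elsewhere. This function is nonnegative because $\lambda\delta<1$. Its integral is $\lambda-\lambda^2\delta^2/2=\lambda(1-\eta)=1$.

Job $J$ is *released* once $w_j>s_J+U_J$. It is *closed* once $w_j>s_J+1$, and *open* before that. A job that is released and unserved is *pending*. The algorithm serves only released jobs, so (2.2) gives
$$v_J\le(\delta-U_J)^+. \tag{2.3}$$

Serving $J$ with positive waste moves the later windows to the left. This requires $w_j<s_J+\delta$, and those windows still begin at or after $s_J+1-\delta\ge s_J+\delta$. Hence no job is released retroactively.

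We record two consequences of the definitions.

- A cup is visible if and only if its first unserved job is closed.
- An invisible cup has no pending job other than, possibly, its first unserved job. Indeed, the later windows begin where the window of that job ends.

### 2.2 Rounds

The epoch is divided into *rounds*, and round $r$ has $\ell_r$ *slots*. We take $\ell_1=1$ if all cups start empty, and $\ell_1=n$ otherwise. Then $\ell_{r+1}=\lfloor(1-\sigma)\ell_r+B\rfloor$, so that
$$1\le\ell_r\le B/\sigma+\ell_1(1-\sigma)^{r-1}. \tag{2.4}$$

**Algorithm 1: round $r$.**

1. If more than $\ell_r$ jobs are pending, *fail*. Otherwise assign the pending jobs to distinct slots uniformly at random.
2. After each pour, do one of the following.
   - *Greedy step.* If some cup is visible, select the fullest cup, breaking ties by index. If the job thus served holds a slot, delete that slot.
   - *Slot step.* Otherwise, take the first remaining slot. Serve its job if it has one, and skip if it does not. Delete the slot.
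3. End the round as soon as a step leaves no slot and no visible cup.

Every round starts with no visible cup. So each job that receives a slot is the first unserved job of its cup, and round 1 cannot fail.

## 3 Technical Overview

**Where $2-\sqrt{2\varepsilon}$ comes from.** Suppose the wall has height $2-\delta$, and the filler raises $N$ cups evenly. Lifting them from fill 1 to the wall takes only about $(1-\delta)N$ steps. The emptier must therefore select about $\delta N$ of them before they reach fill 1. At best it does so in the last $\delta N$ steps before that point, wasting $\delta/2$ per selection on average. The total waste is about $\delta^2N/2$.

Section 8 shows that the filler can repeat this every $(1+o(1))N$ steps. Since the emptier can afford to waste only $\varepsilon$ per step, it needs $\delta^2/2\lesssim\varepsilon$.

**Matching the bound.** Waste makes consecutive windows overlap. If offsets were uniform, jobs would be released too quickly in the overlaps, and the filler could steer many cups there at once. The density $\varphi$ dips near the end of a window by exactly enough to cover the possible overlap. As a result, jobs are released at rate at most $\lambda$ per unit of water, wherever the filler pours. Moreover, the filler's view depends only on closed jobs, whose offsets it can no longer exploit.

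**Weighing hidden cups.** When $\varepsilon$ is tiny, the emptier can waste almost nothing. The filler can then track fills modulo 1, and the amount of water in a pool of cups that receives all the pours essentially cannot fall. Behind a wall of height 3, the filler can also sample the fill of a random cup in the pool almost without bias. Averaging many samples weighs the pool to within an additive constant.

This tells the filler about cups that it is not touching. It sets a few random cups aside, weighs the others, and takes the cups back unless they turn out to have been light. Discarding light cups raises the average fill along a harmonic series.

## 4 Bounding the Backlog

A *burst* is an interval of $L$ consecutive steps in which more than $(1-\sigma)L+B$ jobs are released.

**Proposition 4.1.** *Suppose no burst has occurred by the end of step $t$, which lies in round $r$. Then the backlog after step $t$ is $O(\log((\ell_r+B)/\sigma))$.*

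We first control the rounds.

**Lemma 4.2.** *As long as no burst has occurred, the algorithm does not fail, and round $r$ lasts at most $(\ell_r+B)/\sigma$ steps.*

*Proof.* Consider the first $L$ steps of round $r$. Let $G$ of them be greedy steps that serve jobs without slots. Each of the other steps deletes a slot, so $L\le\ell_r+G$, with equality if the round is complete. The $G$ jobs were released during the round, so $G\le(1-\sigma)L+B$. Together these give $\sigma L\le\ell_r+B$.

When the round ends, all jobs with slots have been served. The number of pending jobs is then at most
$$(1-\sigma)(\ell_r+G)+B-G\le(1-\sigma)\ell_r+B.$$
Being an integer, it is at most $\ell_{r+1}$. ∎

*Proof of Proposition 4.1.* Every cup that has been visible during round $r$ has a job that either received a slot in the round or was released in it. By Lemma 4.2, there are at most $Q=2(\ell_r+B)/\sigma$ such cups.

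Define the *excess* of a cup with fill $x$ to be $(x-h)^+$. All excesses are zero when the round starts, and a pour adds at most 1 to their sum. Whenever an excess is positive, the algorithm lowers a largest excess $y$ to $(y-1)^+$. So the excesses follow the greedy algorithm in a cup game on at most $Q$ initially empty cups. In that game the backlog is $O(\log Q)$ against every filler [1, 5]. ∎

## 5 Bounding the Probability of a Burst

**Proposition 5.1.** *Fix a starting configuration, an $h$-elevated filler, and integers $0\le t_0<t_1$. The probability that the epoch reaches step $t_1$ without failing and that steps $t_0+1,\dots,t_1$ form a burst is at most $2e^{-\varepsilon^2B/36}$.*

By fixing its coins, we may assume that the filler is deterministic. We introduce an *observer*, who knows the filler's strategy and the starting configuration, and who replays the game by inspecting jobs. To *inspect* $J$ is to learn $U_J$ and, if $J$ was released before the current round began, the slot that $J$ received.

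The observer inspects each job right after the pour that closes it. After the pour of step $t_1$, it also inspects the first two open jobs of every cup. Jobs due for inspection at the same time are taken in lexicographic order.

**Lemma 5.2.** *From its inspections alone, the observer can reproduce the filler's view and moves through the pour of step $t_1$, and can identify all releases up to that point. It knows $s_J$ before inspecting $J$, and $v_J$ afterwards.*

*Proof.* We use induction on time. Suppose the observer knows the pours so far, the round boundaries, and which slot each past step deleted. When it inspects $J$, it knows $s_J$ from the inspection of $J^-$, so $U_J$ tells it when $J$ was released.

No greedy step has yet served $J$, because greedy steps serve only closed jobs. If $J$ is unreleased, or was released in the current round, it is therefore unserved. Otherwise it received a slot in the first round that began after its release, and this slot reveals whether and when it was served. In either case (2.2) determines $v_J$. If $J$ is closed, this value is final.

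The observer thus knows all closed unserved jobs. These determine the visible cups and, by (2.2), their fills. They also determine whether the step is greedy, which slot is deleted, and whether the round ends. No cup is visible just before or just after the emptier's move in a slot step. So the observer has the filler's entire view and can compute the next pour.

Finally, if $J$ is the first open job of cup $j$, the window of the third open job begins at or after $s_J+2-2\delta\ge s_J+1\ge w_j$. Hence every job released by step $t_1$ is inspected. ∎

Following [3], we now defer the choice of slots. In the *lazy experiment*, the observer runs the same procedure with independent offsets of density $\varphi$. Each request for a slot of round $r$ is answered by a uniformly random slot of that round that has not been reported before. If there is none, the experiment stops and counts as having no burst. On any history that cannot arise in a real game, we let the filler pour nothing.

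**Lemma 5.3.** *The probability in Proposition 5.1 is at most the probability that steps $t_0+1,\dots,t_1$ form a burst in the lazy experiment.*

*Proof.* Condition on all offsets. Consider a complete list of slot answers, of which $k_r$ concern round $r$. The observer is deterministic, so the list determines which job each answer is about. It also determines whether the burst occurs.

For a real game to reach step $t_1$ and produce this list, each round $r$ must give $k_r$ specified jobs $k_r$ specified slots. Conditioned on everything before round $r$, this has probability at most
$$\frac1{\ell_r(\ell_r-1)\cdots(\ell_r-k_r+1)}.$$
The product of these quantities over $r$ is exactly the probability of the list in the lazy experiment. Sum over the lists that yield a burst, and average over the offsets. ∎

We use a standard adaptive Chernoff bound, similar to Claim 1 of [3]. Appendix A gives a proof.

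**Claim 1.** *Let $Z_1,\dots,Z_k\in[0,2]$ be adapted to a filtration, and let $\mu_i$ be the conditional mean of $Z_i$ given the past. For $0<\alpha\le1$ and $b>0$,*
$$\Pr\Big[\sum_i Z_i>(1+\alpha)\sum_i\mu_i+b\Big]\le e^{-\alpha b/2}.$$

*Proof of Proposition 5.1.* We work in the lazy experiment, and all sums run over inspected jobs in order of inspection. Here $U_J$ is independent of everything learned before $J$ is inspected. Inequality (2.3) still holds, since a job's slot always comes after its release.

For a job $J$ of cup $j$, define
$$I_J=[w_j(t_0),w_j(t_1))\cap(-\infty,s_J+1].$$
This set is known before $J$ is inspected. It is empty if $J$ closes by step $t_0$. It equals $[w_j(t_0),s_J+1]$ if $J$ closes in steps $t_0+1,\dots,t_1$. In the remaining case, all pours are known when $J$ is inspected.

Let $X_J$ indicate that $s_J+U_J\in I_J$. Then $\sum X_J$ counts the releases in steps $t_0+1,\dots,t_1$, and the conditional mean of $X_J$ is
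$$p_J=\int_{I_J}\varphi(x-s_J)\,dx.$$

Because windows overlap, we regroup these integrals. Let $E_J=(s_{J^-}+1,s_J+1]$, with left endpoint $-\infty$ if $J$ is the first job of its cup. These intervals are disjoint within a cup. Define
$$Y_J=\int_{I_J\cap E_J}\big(\varphi(x-s_J)+\varphi(x-s_{J^+})\big)\,dx\in[0,2].$$
This is known once $J$ has been inspected. (Put $Y_J=0$ if that inspection stops the experiment.) Since $\delta\le1/2$, the window of $J$ lies in $E_{J^-}\cup E_J$, up to an endpoint. So in every completed experiment,
$$\sum p_J\le\sum Y_J. \tag{5.1}$$

Now fix $x=s_J+u$ with $u<1$. By (2.3), the term $\varphi(x-s_{J^+})$ vanishes unless $U_J\le u-1+\delta$. That event has probability $\lambda(u-1+\delta)^+$, because $\varphi=\lambda$ on $[0,\delta]$. The conditional mean of the integrand of $Y_J$ is thus at most
$$\varphi(u)+\lambda^2(u-1+\delta)^+\le\lambda .$$
Writing $L=t_1-t_0$, the conditional means of the $Y_J$ sum to at most $\lambda\sum|I_J\cap E_J|\le\lambda\rho L$.

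Apply Claim 1 to the $X_J$ and to the $Y_J$, with $\alpha=\varepsilon^2/6$ and $b=B/3$. Except with probability $2e^{-\varepsilon^2B/36}$, (5.1) and (2.1) show that a completed experiment has
$$\sum X_J\le(1+\alpha)^2\lambda\rho L+3b\le(1+\varepsilon^2/2)(1-\varepsilon^2)L+B\le(1-\sigma)L+B.$$
Lemma 5.3 finishes the proof. ∎

## 6 Proof of Theorem 1.1

We may assume that $c$ is a positive integer and that $n$ is large. Let $T=n^{c+10}$ and $C=36(3c+21)$.

The emptier begins with an epoch on the empty cups. It picks a uniformly random residue modulo $T$ and *restarts* at every step with that residue. At a restart, it plays greedily until a step ends with no visible cup, and then begins a new epoch with fresh randomness. If an epoch fails, it plays greedily until the next restart.

Whenever a cup is visible after a pour, this emptier removes a full unit. The total water at the end of a step therefore never exceeds $2n$. Each greedy step after a restart, except possibly the last, lowers the total by at least $\varepsilon$. So a new epoch begins within $2n/\varepsilon+1\le3n^2$ steps.

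Condition on the restart times and on the history before a given epoch. By Lemma 4.2, the epoch cannot fail before its first burst. Proposition 5.1 and a union bound over intervals show that it contains a burst with probability at most $2T^2n^{-C/36}\le n^{-c}/2$.

Suppose it contains none. Call round $r$ *short* if $\ell_r\le B/\sigma+1$. In a short round, Proposition 4.1 gives backlog
$$O(\log(B/\sigma^2))=O(\log\log n+\log(1/\varepsilon)).$$
By (2.4), all rounds of the initial epoch are short, and in later epochs all rounds with $r>\sigma^{-1}\ln n+1$ are short. By Lemma 4.2, the earlier rounds take $O(n^8\log^2n)$ steps in total.

Thus, if the epoch containing step $t$ has no burst, the bound holds at step $t$ unless a restart falls in the $n^9$ steps ending at $t$. Such a restart has probability at most $n^9/T\le n^{-c}/2$. ∎

## 7 Resource Augmentation Is Necessary

### 7.1 Tools for the filler

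In this section and the next, $\varepsilon\le1/100$, and the filler pours exactly $\rho$ in every step. Water that it does not need goes into a designated *spare cup* $d$.

The *waste* of a step is 1 minus the amount removed, so a skipped turn wastes 1. Over any $\tau$ consecutive steps,
$$\text{total waste}\le\varepsilon\tau+\text{total water at the end}. \tag{7.1}$$

The *harmonic strategy* on $k$ cups is the classical lower-bound construction (see [2, 4]). It lasts $k$ steps. In each step the filler divides $\rho$ evenly among the cups not yet discarded, and it discards one of them after the emptier moves. Let $H_k=1+1/2+\dots+1/k$.

**Lemma 7.1.** *If the discards are uniformly random, then with probability at least $1/k!$ the last cup holds at least $\rho H_k$ after the last pour. If all $k$ cups are visible at the start, the filler can achieve this with certainty.*

*Proof.* It suffices that whenever the emptier selects an undiscarded cup, that cup is the next one discarded. Random discards achieve this with probability at least $1/k!$. If the cups start out visible, they stay visible until selected, so the filler can see which one to discard. ∎

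Taking $k=\lfloor\ln n/\ln\ln n\rfloor$ gives backlog $\Omega(\log\log n)$ with probability at least $1/n$. This holds for all $\varepsilon\le1/8$, and is the bound used in Corollary 1.4.

Taking $k=12$ gives $\rho H_{12}>3$. So, given any 12 cups, the filler can *expose* one of them, meaning make it visible, in $O(1)$ expected steps.

Suppose a cup was exposed with fill $x$ and has since received $y$ units. Its *nominal residue* is $x+y$ modulo 1. If $v$ is the waste incurred on this cup since the exposure, then
$$\text{fill}\equiv\text{nominal residue}+v\pmod 1. \tag{7.2}$$
The filler can set a nominal residue to any value in at most two steps.

### 7.2 Weighing and discarding

We may assume $h=3$, since a filler behind a lower wall can ignore what it does not need. Let $m$ be the largest multiple of 60 that is at most $q^{1/72}$. Then $m+13\le n$ and $\varepsilon\le m^{-72}$. Put
$$\gamma=\frac1{10m},\qquad b=\frac{\ln(m/60)}{61}.$$

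The filler uses only $m+13$ cups, including $d$, and makes a series of *attempts*. An attempt *succeeds* once the backlog reaches $b$ or the waste during the attempt reaches $\gamma$.

**Proposition 7.2.** *There is an attempt lasting at most $m^{69}$ steps that, from any configuration, succeeds with probability at least $1/2$.*

The attempt begins by exposing $m$ distinct cups other than $d$. It allows $m^2$ runs of the 12-cup harmonic strategy for this, which suffices with probability $1-o(1)$. Until the attempt succeeds, the error $v$ in (7.2) lies in $[0,\gamma)$ for each of these cups.

For a set $S$ of exposed cups, let $W(S)$ be the total water in $S\cup\{d\}$ at the end of a step. While the filler pours only into $S\cup\{d\}$, this quantity falls by at most $\varepsilon$ per step. It therefore falls by at most 1 over any such stretch of the attempt.

**Lemma 7.3 (Weighing).** *In $O(m^6)$ steps, pouring only into $S\cup\{d\}$, the filler can compute an estimate $\widehat W$ with the following guarantee. Except with probability $2e^{-m/2}$, either the attempt has succeeded by the end of the weighing, or*
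$$W_{\rm start}(S)-3\le\widehat W\le W_{\rm end}(S)+6.$$

*Proof.* The filler takes a *sample* in three parts. We describe their effect assuming that the attempt has not succeeded.

1. Set all nominal residues in $S$ to $1-2\gamma$. By (7.2), each fill in $S$ lies in $[k-2\gamma,k-\gamma)$ for an integer $k$. Fills are nonnegative, so $k\ge1$.
2. In a single step, pour $4\gamma$ into each cup of $S$. After the emptier's move, each $j\in S$ has fill in $[k_j+2\gamma,k_j+3\gamma)$ for an integer $k_j\ge0$. The emptier has had only one move, so at most one $k_j$ is 0. Let $x_d$ be the fill of $d$ at this moment. The filler knows $\max(x_d,3)$.
3. Pour $\rho$ into a uniformly random $j\in S$. If $k_j\ge2$, the cup now holds at least $3+2\gamma-\varepsilon>3$, and the filler reads off $k_j$. If $k_j\le1$, the cup stays invisible. Either way, the filler learns $\max(k_j,1)$.

The value of the sample is
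$$Z=|S|\max(k_j,1)+\max(x_d,3).$$
Condition on the history through part 2, and let $W$ be the value of $W(S)$ at that moment. The mean of $Z$ is $\sum_{j\in S}\max(k_j,1)+\max(x_d,3)$. Rounding down the fills loses at most $3\gamma m\le1$, while the two maxima add at most 1 and 3. So this mean lies in $[W-1,W+4]$. Also $0\le Z\le m^2$, since the backlog is below $b$.

Let $\widehat W$ be the average of $m^5$ consecutive samples. Apply the Azuma–Hoeffding inequality to the differences between the samples and their conditional means, replacing these differences by 0 once the attempt has succeeded. Except with probability $2e^{-m/2}$, their average is at most 1 in absolute value. Finally, throughout the weighing, $W_{\rm start}(S)-1\le W(S)\le W_{\rm end}(S)+1$. ∎

*Proof of Proposition 7.2.* The filler maintains a set $S$ of $s$ exposed cups and a number $a$. It proceeds in *stages*, with the invariant that $W(S)\ge as$ when a stage begins. Initially $s=m$ and $a=0$.

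While $s\ge120$, a stage consists of up to $m^{61}$ *trials* of the following form.

1. Split $S$ into pairs, and set the two nominal residues in each pair to $0$ and $1/2$.
2. Choose a uniformly random set $D\subseteq S$ of 60 cups, and weigh $S\setminus D$.
3. If $\widehat W\ge a(s-60)+7$, *accept*: end the stage, replace $S$ by $S\setminus D$, and increase $a$ by $1/(s-60)$.

The attempt ends when $s=60$ or when a stage runs out of trials. It takes at most $m^{69}$ steps.

With probability $1-o(1)$, three things hold. The exposures are completed. Every weighing meets its guarantee. And no stage makes $m^{61}$ trials without once choosing $D$ to be a set of 60 lightest cups of $S$, an event of probability at least $m^{-60}$ in each trial. Assume all three, and suppose for contradiction that the attempt never succeeds.

An accepted trial ends with $W(S\setminus D)\ge a(s-60)+1$, so it restores the invariant.

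We next show that each stage accepts. All pours in a stage go into $S\cup\{d\}$, so $W(S)\ge as-1$ throughout it, even after rejected trials. After part 1 of a trial, the two fills in each pair differ by at least $1/2-\gamma\ge2/5$. The lighter members of the pairs therefore have average fill at most $W(S)/s-1/5$. There are at least 60 of them, so the 60 lightest cups hold at most $60W(S)/s-12$. If $D$ is that set, the weighing starts with
$$W(S\setminus D)\ge\Big(1-\frac{60}s\Big)W(S)+12\ge a(s-60)+11 .$$
By Lemma 7.3, the trial accepts.

The attempt thus reaches $s=60$, with
$$a=\sum_{i=1}^{m/60-1}\frac1{60i}\ge\frac{\ln(m/60)}{60}.$$
One of the 61 cups in $S\cup\{d\}$ then holds at least $60a/61\ge b$, a contradiction. ∎

*Proof of Theorem 1.2.* Make $m^3$ attempts, using at most $m^{72}\le q$ steps. By Proposition 7.2 and a Chernoff bound, with probability $1-o(1)$ at least $m^3/4$ of them succeed.

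If the backlog never reached $b$, these attempts would waste at least $\gamma m^3/4=m^2/40$ in total. But (7.1) would then bound the total waste by $1+(m+13)b=O(m\log m)$. So the backlog reaches $b=\Omega(\log q)$. ∎

## 8 Walls Below the Critical Height

We now prove Theorem 1.3. If $\varepsilon<n^{-1/2}$, it follows from Theorem 1.2. So assume $\varepsilon\ge n^{-1/2}$, and without loss of generality let $h=2-\delta$, where now
$$\delta=(1+\kappa)\sqrt{2\varepsilon}.$$
In this section $\kappa$ is fixed, and $o(1)$ denotes a quantity that tends to 0 with $\varepsilon$, uniformly in $n\ge\varepsilon^{-2}$. Set
$$N=\lfloor n/2\rfloor,\qquad K=\lceil\sqrt n\rceil,\qquad M=\lceil\delta N/\rho\rceil-1,\qquad a=1-M\rho/N.$$
Then $K=o(\delta N)$, $M=(1+o(1))\delta N$, and $h-1<a\le\rho$. If $K$ cups are ever visible at the end of a step, Lemma 7.1 gives backlog $\Omega(\log n)$.

**Phases.** The filler keeps a *stock* of cups other than $d$, which is initially empty. Each stock cup has a *level* $y\in[a,1]$, congruent to its nominal residue. A stock cup is *low* if its fill is less than its level. A *phase* has three parts.

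1. *Test.* Visit the stock cups, all at level 1, in uniformly random order, one per step. Pour $a$ into the visited cup. If it now holds at least $1+a$, keep it and reset its level to $a$. Otherwise remove it from the stock. The filler can tell these cases apart because $1+a>h$.
2. *Recruit.* While the stock has fewer than $N$ cups, expose a cup outside it, set that cup's nominal residue to $a$, and add it to the stock at level $a$.
3. *Raise.* For $M$ steps, divide $\rho$ evenly among the stock. The common level rises from $a$ to 1.

A cup that is low at the end of a phase stays low until its test, and is then removed. Let $Z_i$ be the number of low cups at the end of phase $i$.

At the end of a phase, the filler has the option to *strike*, by pouring evenly into the stock for $M'=\lfloor(1-\delta)N/\rho\rfloor+1$ more steps. This adds more than $1-\delta$ to every stock cup, so it leaves at least $N-Z_i-M'$ cups visible. Call phase $i$ *vulnerable* if $N-Z_i-M'\ge K$. If phase $i$ is not vulnerable, then
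$$Z_i>(\delta-\varepsilon)N/\rho-1-K=(1-o(1))\delta N. \tag{8.1}$$

Consider a run of phases with no strike. Say that the emptier *breaks* as soon as the backlog is at least $\ln n$, or a step ends with at least $K$ visible cups, or a vulnerable phase ends.

**Proposition 8.1.** *From any configuration, the emptier breaks within $n$ phases with probability at least $1/2$.*

We compare the waste that a phase causes with the time that the next phase takes.

**Lemma 8.2.** *If phase $i$ is not vulnerable, then the waste incurred on its $Z_i$ low cups, since they were last exposed for recruitment, is at least $(1-o(1))\delta Z_i/2$.*

*Proof.* By (7.2), a stock cup at level $y$ has fill $y+v-k$ for an integer $k$, where $v$ is its waste since exposure. If the cup is low, then $k\ge1$. Its fill is nonnegative, so $v\ge1-y$.

Thus a cup that is low before Raise has $v\ge M\rho/N$, and a cup that turns low in step $t$ of Raise has $v\ge(M-t)\rho/N$. At most one cup turns low in each step. The total waste is therefore at least
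$$\frac\rho N\sum_{k=0}^{Z_i-1}\min(k,M)\ge\frac\rho N\cdot\frac{Z_i\min(Z_i-1,M)}2 .$$
Now apply (8.1). ∎

**Lemma 8.3.** *Condition on a history in which phase $i$ ends without a break. The expected number of further steps until phase $i+1$ ends or the emptier breaks is at most $(1+o(1))Z_i/\delta$.*

*Proof.* Suppose that $k$ cups have been tested, that $f$ of them were removed, and that there has been no break. Each of the $k-f$ kept cups was visible at its test, and fewer than $K$ cups are visible now. So the emptier spent at least $k-f-K$ of its $k$ moves on cups that had already been tested. It made at most $f+K$ moves on untested cups. The number of untested low cups is therefore at most
$$Z_i+(f+K)-f=Z_i+K.$$

While at least $\sqrt\delta N$ cups are untested, each test removes a cup with probability at most $(Z_i+K)/(\sqrt\delta N)$. The expected number of removals before a break is thus at most $(Z_i+K)/\sqrt\delta+\sqrt\delta N$. Each replacement takes $O(1)$ expected steps. The expected number of steps is at most
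$$N+M+O\big((Z_i+K)/\sqrt\delta+\sqrt\delta N\big),$$
and by (8.1) this is at most $(1+o(1))Z_i/\delta$. ∎

*Proof of Proposition 8.1.* Run until the emptier breaks or phase $n$ ends, and let $\tau$ be the number of steps taken. Let $P$ be the set of phases completed without a break, and let $Z=\sum_{i\in P}Z_i$.

The waste counted by Lemma 8.2 for different phases is disjoint, because low cups leave the stock in the next Test. The final amount of water is $O(n\log n)$. So (7.1) gives
$$(1-o(1))\,\delta Z/2\le\varepsilon\tau+O(n\log n).$$
The first phase takes $O(n)$ expected steps, so Lemma 8.3 gives
$$\mathbb E[\tau]\le O(n)+(1+o(1))\,\mathbb E[Z]/\delta .$$
Combining these and substituting $\varepsilon=\delta^2/(2(1+\kappa)^2)$,
$$\frac\delta2\Big(1-\frac1{(1+\kappa)^2}-o(1)\Big)\mathbb E[Z]\le O(n\log n).$$

Choose $\varepsilon_0$ small enough that the factor in parentheses is at least a positive constant depending on $\kappa$. By (8.1), $Z\ge|P|\,\delta N/2$. Hence
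$$\mathbb E|P|=O(\delta^{-2}\log n)=O(\sqrt n\log n)\le n/2 .$$
By Markov's inequality, $|P|=n$ with probability at most $1/2$. ∎

*Proof of Theorem 1.3.* In one attempt, the filler starts with an empty stock, secretly picks $i^*\in\{1,\dots,n\}$ uniformly at random, plays $i^*$ phases, and strikes. If a step ever ends with at least $K$ visible cups, it switches to the harmonic strategy on $K$ of them.

Through the end of phase $i^*$, or until that switch, the attempt agrees with the run in Proposition 8.1, which is independent of $i^*$. With probability at least $1/(2n)$, the first break of that run falls in phase $i^*$. In that event the attempt reaches backlog $\Omega(\log n)$.

An attempt takes $O(n^2)$ expected steps from any configuration. Make $4n$ attempts. They all fail with probability at most $e^{-2}$, and by Markov's inequality they finish within $O(n^3)$ steps with probability at least $3/4$. Since $3/4-e^{-2}>1/2$, the theorem follows. ∎

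## References

[1] M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson. A proportionate fair scheduling rule with good worst-case performance. In *SPAA*, pages 101–108, 2003.

[2] M. A. Bender, M. Farach-Colton, and W. Kuszmaul. Achieving optimal backlog in multi-processor cup games. In *STOC*, 2019.

[3] M. A. Bender and W. Kuszmaul. Randomized cup game algorithms against strong adversaries. In *SODA*, 2021.

[4] P. F. Dietz and R. Raman. Persistence, amortization and randomization. In *SODA*, pages 78–88, 1991.

[5] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *STOC*, pages 365–372, 1987.

[6] K. Jasińska, J. Kuszmaul, and G. Lee. The semi-oblivious cup game: an imperfect information setting. arXiv:2602.18610, 2026.

[7] W. Kuszmaul. Achieving optimal backlog in the vanilla multi-processor cup game. In *SODA*, 2020.

[8] W. Kuszmaul. How asymmetry helps buffer management: achieving optimal tail size in cup games. In *STOC*, 2021.

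## A Proof of Claim 1

Let $\theta=\alpha/2$. For $z\in[0,2]$ we have $\theta z\le1$, so
$$e^{\theta z}\le1+\theta z+\theta^2z^2\le1+\theta(1+\alpha)z.$$
The conditional mean of $e^{\theta Z_i}$ is therefore at most $e^{\theta(1+\alpha)\mu_i}$. It follows that
$$\exp\Big(\theta\sum_{i\le t}\big(Z_i-(1+\alpha)\mu_i\big)\Big),\qquad t=0,1,\dots,k,$$
is a supermartingale starting at 1. By Markov's inequality, its final value exceeds $e^{\theta b}$ with probability at most $e^{-\theta b}$. ∎
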